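# Perfect NMRFs for Binary Pairwise Models: An Elementary Proof, with a Correction at Cut Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference reduces to finding a maximum weight stable set in a graph called a pruned NMRF, and is tractable when that graph is perfect. Weller (2015) states that a binary pairwise model maps efficiently to a perfect pruned NMRF for all valid potentials iff each of its blocks is almost balanced. We give an elementary proof of this characterization for pairwise reparameterizations, with one amendment: cut vertices are first replaced by copies joined by strong attractive edges. No amendment is needed for the "only if" direction, or for models without cut vertices. A model on ten variables shows that the unamended "if" direction is false. Perfection is proved by a direct coloring, and neither direction uses the Strong Perfect Graph Theorem.

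## 1 Motivation

A binary pairwise Markov random field assigns to each $x\in\{0,1\}^n$ a probability proportional to $\exp f(x)$, where
$$f(x)=\sum_v\psi_v(x_v)+\sum_{uv}\psi_{uv}(x_u,x_v)$$
and the potentials are rational. Maximum a posteriori (MAP) inference asks for a maximizer of $f$, and is NP-hard in general. Jebara (2009) reduced it to finding a maximum weight stable set (MWSS) in a *nand Markov random field* (NMRF). This takes polynomial time if the NMRF, after reparameterizing and pruning, is perfect (Grötschel et al., 1984). We ask which patterns of attractive and repulsive edges guarantee that this can be arranged.

### 1.1 Earlier results

Weller and Jebara (2013) answered the question for NMRFs that retain all singleton nodes. Weller (2015) observed that singleton nodes can be absorbed into edges, including added "phantom" edges, and arrived at the condition that every block be almost balanced. The tools in this line of work include the Strong Perfect Graph Theorem (Chudnovsky et al., 2006) and a decomposition theorem proved through star cutsets and substitution. Our statement and definitions follow Weller's CP 2015 presentation; we have not been able to consult the proceedings text.

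We know of no other proof of the characterization. Weller et al. (2016) showed that a linear programming relaxation is tight on the same class, which gives tractability by another route.

### 1.2 Summary of results

The *separated model* gives each block its own copy of each of its cut vertices, and ties the copies together with strong attractive edges (see §2.1). It has linear size and the same MAP solutions. Without cut vertices, it is the original model.

**Theorem 1 (main result).** *Let $G$ be a signed graph, and allow all reparameterizations into singleton and pairwise potentials, including those with phantom edges.*

*(a) If every block of $G$ is almost balanced, then for any valid potentials the separated model maps in polynomial time to a perfect pruned NMRF. If $G$ itself is almost balanced, so does the original model.*

*(b) If some block is not almost balanced, then there are valid potentials for which no reparameterization of the original model, or of the separated model, has a perfect pruned NMRF.*

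*(c) There is a model on ten variables, with every block almost balanced, for which no reparameterization of the original model has a perfect pruned NMRF.*

Thus Weller's equivalence holds as stated for each block on its own, and for whole models once cut vertices may be copied. Part (b) allows the reparameterization to depend on the potentials in any way, efficient or not. We do not prove the literal "if" direction for a single NMRF on the original variables, because (c) refutes it.

For (a), we use Weller's reparameterization and color the resulting graph by hand (§3). Parts (b) and (c) share one lemma describing how a frustrated cycle can appear in an NMRF with no odd hole (§§4–6). The only substantial result on perfect graphs that we import is the classical Theorem 2, used once.

## 2 Background

### 2.1 Signed graphs, blocks and separation

The *associativity* of an edge is $\psi_{uv}(0,0)+\psi_{uv}(1,1)-\psi_{uv}(0,1)-\psi_{uv}(1,0)$. The edge is *attractive* if this is positive and *repulsive* if it is negative. These edges form a simple signed graph $G$, and potentials are *valid* if they have the signs of $G$. A configuration *satisfies* an attractive edge if its ends agree, and a repulsive edge if they differ.

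A cycle is *frustrated* if it has an odd number of repulsive edges, or equivalently if no configuration satisfies all its edges. A signed graph is *balanced* if it has no frustrated cycle. In that case, *flipping* some variables ($x_v\mapsto1-x_v$) makes every edge attractive (Harary, 1953): it suffices to do so along a spanning forest. A graph is *almost balanced* if deleting some vertex leaves it balanced. Its *blocks* are its maximal 2-connected subgraphs, bridges and isolated vertices.

To form the separated model, replace each cut vertex by one copy for each block containing it, and give its singleton potential to one copy. Join the copies in a path by *ties*, which are edges with potential $M\cdot[x_u=x_v]$. Here $M$ exceeds the sum of the ranges of all original potentials, so every maximizer satisfies every tie. Since blocks and cut vertices form a forest, every tie is a bridge.

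### 2.2 NMRFs, reparameterizations and pruning

A *literal* is $x_v$ or $\bar x_v=1-x_v$. A *reparameterization* writes $f$, up to a constant, as a sum of tables on single variables and pairs. Pairs that are not edges of $G$ are allowed, and are called *phantom edges*. The associativity of each pair is determined by $f$, and is zero on phantom edges.

Normalize each table to have minimum zero. The *pruned NMRF* has one *node* for each positive entry, weighted by that entry. We identify a node with its set of one or two literals. Two nodes are adjacent iff they *conflict*, meaning that they contain opposite literals. Thus
$$f(x)=\text{const}+\sum_t w_t\,[\text{all literals of }t\text{ hold at }x].\tag{1}$$
A set of nodes is stable iff some configuration makes them all true, so the maximum weight of a stable set is $\max f-\text{const}$. This construction is also known as the conflict graph of a posiform (Boros and Hammer, 2002).

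A node on an edge of $G$ is *principal* if its setting satisfies that edge. Every edge has a principal node, by the sign of its associativity. A literal $\lambda$ is *split by* a variable $w$ if both $\{\lambda,x_w\}$ and $\{\lambda,\bar x_w\}$ are nodes. We call these its *halves*.

### 2.3 Perfect graphs

A graph is *perfect* if every induced subgraph has chromatic number $\chi$ equal to its clique number $\omega$. A *hole* is an induced cycle of length at least 4. A perfect graph has no odd hole. Pasting two perfect graphs at one node preserves perfection, since colors can be permuted to agree there.

**Theorem 2** (Chvátal, 1975). *In a perfect graph with weights $w\ge0$, let $\mu\ge0$ be a function on the nodes with sum at most 1 on every clique. Then some stable set has weight at least $\sum_t w_t\mu_t$.*

## 3 Almost balanced blocks yield perfect NMRFs

**Lemma 3.** *Suppose that every node either involves the variable $s$ or has only positive literals. Then the NMRF is perfect.*

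*Proof.* The hypothesis passes to induced subgraphs, so it suffices to show $\chi=\omega$. Let $A_0$ and $A_1$ be the nodes setting $x_s=0$ and $x_s=1$, and let $E$ be the rest. Every node of $A_0$ is adjacent to every node of $A_1$. Each $A_a\cup E$ is bipartite: one side consists of the nodes with a negative literal on a variable other than $s$. So we may assume that $A_0$ and $A_1$ are nonempty.

If some $A_a$ contains an edge, use two colors on $A_a\cup E$ and $\omega(A_{1-a})$ more on the bipartite graph $A_{1-a}$. There is a clique of size $2+\omega(A_{1-a})$.

Otherwise $A_0,A_1,E$ are all stable, so three colors suffice. If a node of $E$ has neighbors in both $A_0$ and $A_1$, there is a triangle. If not, add each node of $E$ to a class $A_a$ in which it has no neighbor, obtaining a 2-coloring. ∎

**Proof of Theorem 1(a).** In the separated model the original blocks are disjoint. In each block $B$, find by trial a vertex $s_B$ with $B-s_B$ balanced. The ties and the edges of all the graphs $B-s_B$ form a balanced graph, since ties are bridges. Flip variables to make these edges attractive.

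Write the potential of each such edge as $Jx_ux_v$, with $J>0$, plus singleton terms and a constant. The edge now has the single node $\{x_u,x_v\}$. Then, as in Weller (2015), absorb the whole singleton potential of each $v\in B-s_B$ into the table on $\{s_B,v\}$, using a phantom edge if necessary.

By Lemma 3, the nodes of $B$ together with those of its incident ties induce a perfect graph. Every conflict lies within one of these pieces. The pieces are pasted along single tie nodes in the pattern of a forest, so the whole NMRF is perfect. All steps take polynomial time.

If $G$ itself is almost balanced, apply the construction with $G$ in place of $B$ and no ties. ∎

## 4 Frustrated cycles in an NMRF with no odd hole

Fix a pruned NMRF of an original or separated model, and let $Z$ be a cycle of that model. A literal of a variable of $Z$ is *missing on $Z$* if no principal node on an edge of $Z$ contains it. Each variable has at most one missing literal. A missing literal cannot be split by a neighbor on $Z$ of its variable, since one of its halves would be principal.

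Call $Z$ *supported* if the variables outside $Z$ can be given values so that each missing literal is either

- split by a variable of $Z$, or
- *external*: it lies in a node whose other literal, if any, is on a variable outside $Z$ and is true under those values.

### 4.1 Heavy cycles are supported

**Lemma 4.** *Let $f=\sum_eJ_e[e\text{ is satisfied}]$ with all $J_e>0$. Suppose the two edges of $Z$ at $v$ together outweigh all other edges at $v$ that are not ties. If a literal $\lambda$ of $v$ is missing on $Z$, then $\{\lambda\}$ is a node, or $\lambda$ is split by some variable, or $\lambda$ lies in a node on a tie.*

*Proof.* Suppose not. Let $\Delta(g)$ be the mean of $g$ over configurations where $\lambda$ holds, minus its mean over the others. Then $\Delta(f)=0$, since flipping all variables preserves $f$. Tables not involving $v$ contribute zero to $\Delta(f)$, and the singleton table of $v$ contributes at most zero.

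Since $\lambda$ is not split, the table on any pair $vw$, with rows $\lambda,\bar\lambda$ and suitably ordered columns, is
$$\begin{pmatrix}a&0\\b&d\end{pmatrix},\qquad a,b,d\ge0,\qquad \alpha:=a+d-b=\pm2J_{vw},$$
where $J_{vw}=0$ for a phantom edge. Its contribution is $(a-b-d)/2\le\alpha/2\le J_{vw}$.

If no principal node on $vw$ contains $\lambda$, then $\alpha\le0$ or $a=0$. In either case the contribution is at most $-J_{vw}$. This applies to the two edges of $Z$ and to all ties at $v$, so $\Delta(f)<0$, a contradiction. ∎

In the first two outcomes, $\lambda$ meets the requirement for support whatever the outside values are. In the third, it does so once we prescribe the value at the far end of the tie. Ties are bridges, so these far ends lie outside the block of $Z$ and are distinct for distinct $v$. The prescriptions are therefore compatible.

### 4.2 Supported frustrated cycles have a center

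The two halves of a literal let us close a path with either parity. The next lemma is an instance of the standard argument that a pyramid contains an odd hole.

**Lemma 5.** *Let $m$ be split by $s$. Let $X$ be a connected set of nodes not involving $s$, of which exactly one, $z$, contains $\bar m$. Let $y,c$ be nodes containing opposite literals of $s$. Suppose that*

- *$y$ has a neighbor in $X$, is not adjacent to $z$, and does not contain $\bar m$;*
- *$c$ has no neighbor in $X$.*

*Then there is an odd hole.*

*Proof.* Let $\sigma$ be the literal of $s$ in $c$. Take a shortest path $R$ in $X$ from $z$ to a neighbor of $y$. It has at least two nodes. Both $(\{m,\sigma\},R,y)$ and $(\{m,\bar\sigma\},R,y,c)$ are holes, and their lengths differ by one. ∎

**Lemma 6.** *Suppose the NMRF has no odd hole. Let $Z$ be a supported frustrated cycle that has length at least 4 or has a missing literal. Then we can write $Z=(s,v_1,\dots,v_r)$ with $r\ge3$, and choose literals $\sigma$ of $s$ and $\ell_i$ of $v_i$, so that:*

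*(i) $\{\sigma,\bar\ell_1\}$, $\{\bar\sigma,\bar\ell_r\}$ and all $\{\ell_i,\ell_{i+1}\}$ are principal nodes;*

*(ii) the missing literals are $\bar\ell_2,\dots,\bar\ell_{r-1}$, and each is split by $s$;*

*(iii) for $1<i<r$, every node containing $\bar\ell_i$ involves $s$, $v_{i-1}$ or $v_{i+1}$.*

*Proof.* **Step 1: add the missing literals to obtain an odd hole** (compare Weller and Jebara, 2013, Lemma 16). Let $Q$ be the conflict graph on the principal nodes of $Z$ together with a *formal* node $\{\lambda\}$ for each missing literal $\lambda$. Both literals of every variable of $Z$ occur in $Q$.

The graph $Q$ is not bipartite. In a 2-coloring, all nodes containing a literal would have one color, and those containing its opposite would have the other. Making the literals of one color true would then satisfy every edge of $Z$.

Also, $Q$ has no triangle. Nodes of $Q$ that share a literal are nonadjacent, so a triangle must have the form $\{\alpha,\bar\beta\},\{\beta,\bar\gamma\},\{\gamma,\bar\alpha\}$. Then $Z$ would have length 3 and no missing literal.

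Hence a shortest odd cycle $H$ of $Q$ is a hole. It contains both literals of every variable $v$ of $Z$. To see this, cut $Z$ open at $v$ and satisfy all edges of the resulting path. Each node of $Q$ becomes wholly true or wholly false, and conflicts away from $v$ join true nodes to false ones. So an odd cycle must use a conflict at $v$.

Replace each formal node whose literal is external by a node witnessing this. No conflicts are added, so $H$ remains an odd hole. Some formal nodes must therefore remain. For each, fix a variable of $Z$ that splits it, called its *splitter*.

**Step 2: divide the hole into segments.** Choose $s$ to be the splitter of as many formal nodes as possible. Call these nodes *marked*, and let $q\ge1$ be their number.

The nodes of $H$ involving $s$ form two nonempty sets with all edges between them. So they form a subpath $S$ with two or three nodes. No marked node is adjacent to another marked node, since each variable has at most one missing literal. None is adjacent to $S$, since its variable is not a neighbor of $s$ on $Z$. Deleting $S$ and the marked nodes thus leaves $q+1$ nonempty paths, which we call *segments*.

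**Step 3: every segment is a single node.** Otherwise, traverse $H$ so that after leaving $S$ at its end $y'$ we read
$$y',\ \dots,\ \{m\},\ z_0,\dots,z_k,\ y\qquad(k\ge1).$$
Here $\{m\}$ is marked, $z_0,\dots,z_k$ is a segment, and $y$ is either marked or the other end of $S$. The nodes $z_0$ and $y'$ are principal. Let $\tau$ be the literal of $s$ in $y'$.

Replace each formal node of the segment by a half that conflicts with neither $\{m\}$ nor $y'$. This is possible because $\{m\}$, $y'$ and the formal node are pairwise nonadjacent. We obtain a connected set $X$ of nodes not involving $s$. Only $z_0$ contains $\bar m$, and $y'$ has no neighbor in $X$. In each case below, Lemma 5 with $z=z_0$ gives an odd hole, a contradiction.

If $y=\{m'\}$ is marked, apply the lemma to the pair $(\{m',\bar\tau\},y')$. If $S=(y,y')$, apply it to $(y,y')$.

It remains to treat $S=(y,c,y')$, where $\tau\in y$ and $\bar\tau\in c$. We choose a node $c^*\ni\bar\tau$ of the NMRF, not adjacent to $z_0$, that either omits $\bar m$ or has no neighbor in $X$:

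- If $q\ge2$, take $c^*=\{m',\bar\tau\}$ for another marked node $\{m'\}$.
- If $q=1$ and $c$ is not formal, take $c^*=c$.
- If $q=1$ and $c$ is formal, take a half of $c$ not adjacent to $z_0$. If it contains $\bar m$, then the variable of $m$ is the splitter of $c$. By the choice of $s$, that variable is the splitter of no other formal node. So no node of $X$ contains $m$, and $c^*=\{\bar\tau,\bar m\}$ has no neighbor in $X$.

Apply the lemma to $(y,c^*)$ if $c^*$ has no neighbor in $X$, and to $(c^*,y')$ otherwise.

**Step 4: read off the structure.** Now $|H|=|S|+2q+1$ is odd, so $|S|=2$. Each unmarked node conflicts with its two neighbors at different variables, so it is principal. With $r=q+2$, the hole therefore reads
$$\{\sigma,\bar\ell_1\},\ \{\ell_1,\ell_2\},\ \{\bar\ell_2\},\ \{\ell_2,\ell_3\},\ \dots,\ \{\bar\ell_{r-1}\},\ \{\ell_{r-1},\ell_r\},\ \{\bar\ell_r,\bar\sigma\}.$$
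Its principal nodes go once around $Z$, and it contains every missing literal. This proves (i) and (ii).

Finally, a node $u$ violating (iii) would lie on the 5-hole
$$u,\ \{\ell_{i-1},\ell_i\},\ \{\bar\ell_{i-1},\sigma\},\ \{\bar\ell_{i+1},\bar\sigma\},\ \{\ell_i,\ell_{i+1}\}.\qquad∎$$

## 5 Blocks that are not almost balanced

We give two obstructions, and then show that every block that is not almost balanced contains one.

### 5.1 Necklaces

A *necklace* is a union $N=C\cup D_1\cup\dots\cup D_k$ of frustrated cycles, with $|C|\ge4$, such that:

- **(N1)** Each $D_j$ meets $C$ in a path, possibly a single vertex. In $N$, the vertices of $C$ have degree at most 4 and all others have degree 2.
- **(N2)** For each $s\in C$, some $D_j$ avoids $s$, contains an interior vertex of the path $C-s$, and avoids at least one end of that path.

**Lemma 7.** *If $G$ contains a necklace, then for some valid potentials every pruned NMRF has an odd hole. If the necklace lies in one block, the same holds for the separated model.*

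*Proof.* Take $f=\sum_eJ_e[e\text{ is satisfied}]$, with weight 2 on the edges of $C$ and weight 1 on the other edges of $N$. Give the remaining edges of $G$ positive weights totaling less than 1. Suppose some pruned NMRF has no odd hole.

By Lemma 4, $C$ is supported. Write it as in Lemma 6, and take $D=D_j$ from (N2). By symmetry we may assume that $D$ avoids $s$ and $v_r$, and contains some $v_h$ with $1<h<r$.

The literal $\bar\ell_h$ is missing on $D$. Indeed, by (iii) and $s\notin D$, a principal node of $D$ containing it would lie on an edge of $C$, contrary to (ii).

Next, $D$ is supported. Give $s$ the value that makes $\sigma$ true. At a vertex $v_i\in D\cap C$, only $\bar\ell_i$ can be missing on $D$. We have just seen this for $i=h$, and for the other vertices it follows from (i), since $D\cap C$ is a path. The node $\{\bar\ell_i,\sigma\}$ makes this literal external. At the vertices of $D$ outside $C$, Lemma 4 applies. No value prescribed through a tie affects $s$, because in the separated case $s$ lies in the block of $D$.

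Now apply Lemma 6 to $D$. Every node containing $\bar\ell_h$ must involve a second variable of $D$. The node $\{\bar\ell_h,\sigma\}$ does not, a contradiction. ∎

### 5.2 Odd $K_4$ minors

An *odd $K_4$ minor* consists of disjoint trees $T_1,\dots,T_4$ and one edge between each pair, such that the four cycles through exactly three trees are frustrated. Flip variables to make the trees attractive, and then flip whole trees to make the three connecting edges at $T_4$ repulsive. All six connecting edges are then repulsive.

The next proof uses the familiar fractional point by which this minor defeats the triplet relaxation (see Weller, 2016).

**Lemma 8.** *If $G$ has an odd $K_4$ minor, then for some valid potentials neither the original nor the separated model has a perfect pruned NMRF.*

*Proof.* Flip as above. Score $-4$ for each violated tree edge and $1$ for each satisfied connecting edge. Add $x_v$ for one vertex $v$ of each tree. Give all other edges positive scores for being satisfied, totaling $\varepsilon<2/3$.

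If a tree edge is violated, then $f\le-4+6+4+\varepsilon$. Otherwise, with $k$ trees set to 1, we have $f\le k(4-k)+k+\varepsilon$. In both cases $f\le6+\varepsilon<20/3$.

Give the variables of $T_i$ a common value $\xi_i$, and set all other variables to 0. For any three of the $\xi_i$, consider the distribution that sets a uniformly chosen one to 0 and the other two to 1. These distributions agree on pairs. They therefore define a linear "expectation" on multilinear polynomials of degree at most 2, and a probability $\mu_t$ for each node $t$. The expectation of $f$ is at least $6\cdot\frac23+4\cdot\frac23=\frac{20}3$.

The sum of $\mu$ on any clique is at most 1. The variable sets of its nodes intersect pairwise, so they either lie within three variables or all contain one variable $v$. In the first case, the nodes are disjoint events of a true distribution. In the second, nodes sharing a literal of $v$ must lie on the same pair, so their total is at most the probability of that literal.

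If the NMRF were perfect, Theorem 2 and (1) would give $\max f\ge20/3$, a contradiction. For the separated model, give each copy the value of its original. Each tie then adds $M$ to both the maximum and the expectation, and the same argument applies. ∎

### 5.3 One of the obstructions is present

The next lemma concerns only signed graphs. It is essentially the signed case of an unavoidable-minor theorem of Funk, Pivotto and Slilaty (2016); see also Slilaty (2007). We include a direct proof.

**Lemma 9.** *A 2-connected simple signed graph $B$ that is not almost balanced contains a necklace or an odd $K_4$ minor.*

*Proof.* Either of the following configurations gives a necklace.

- **Two disjoint frustrated cycles $D_1,D_2$.** Join them by two disjoint paths, using Menger's theorem. Form $C$ from these paths, an arc of $D_1$, and the arc of $D_2$ that makes $C$ frustrated.
- **Three frustrated cycles meeting pairwise in single, distinct vertices.** Form $C$ from one arc of each between its two shared vertices. Take arcs of length at least 2 in the first two cycles, and choose the third to make $C$ frustrated.

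In both cases (N1) holds. No vertex lies on all the arcs, and each arc contains at least one edge of $C$ and omits at least three. This gives $|C|\ge4$ and (N2).

So assume that any two frustrated cycles meet. To *contract* a non-loop edge, flip an end if necessary to make it attractive, and then identify its ends, keeping loops and parallel edges. This preserves whether a graph is balanced. Contract edges for as long as the result is not almost balanced, and call the final graph $B'$.

Any two frustrated cycles of $B'$ still meet, so $B'$ has no frustrated loop. Contracting a further edge $uv$ gives an almost balanced graph. The vertex whose deletion balances it must be the merged vertex, as any other would also work in $B'$. Hence $B'-u-v$ is balanced, so
$$\text{every non-loop edge of }B'\text{ meets every frustrated cycle.}\tag{2}$$
Let $Z$ be a shortest frustrated cycle of $B'$.

**Case 1: $|Z|\ge3$.** Parallel edges have equal signs, so we may discard duplicates and loops. By minimality $Z$ has no chord, and by (2) no two vertices outside $Z$ are adjacent.

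Given $v\in Z$, flip so that the path $Z-v$ is attractive. Some frustrated cycle avoids $v$. It must contain a path $(a,p_v,b)$ with $a,b\in Z-v$, with $p_v\notin Z$, and with exactly one repulsive edge. Closing this path within $Z-v$ gives a frustrated cycle $Z_v$. By (2), $Z_v$ contains every neighbor of $v$. So $a,b$ are the neighbors of $v$ on $Z$, and $p_v$ is the only possible neighbor of $v$ outside $Z$.

For consecutive $v,v'$ on $Z$, the vertex $p_{v'}$ is adjacent to $v$, so $p_{v'}=p_v$. Thus all the $p_v$ are one vertex $p$, adjacent to all of $Z$. Since $Z$ is frustrated, so is some triangle formed by $p$ and an edge of $Z$. Hence $|Z|=3$, and $Z$ and the three cycles $Z_v$ give an odd $K_4$ minor.

**Case 2: $Z$ has two vertices $u,v$.** By (2), a frustrated cycle avoiding $u$ is a 2-cycle on $v$ and some $w$. Likewise there is a frustrated 2-cycle on $u$ and some $w'\ne v$. These cycles meet, so $w=w'$.

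In $B$, we thus have three disjoint trees $T_1,T_2,T_3$, each pair joined by two edges that close a frustrated cycle. Any two of these three cycles meet in a nonempty path of their common tree. If all three paths are single vertices, we have the second configuration above.

Otherwise, some edge of $T_1$, say, lies on both cycles through $T_1$. Deleting it leaves trees $T',T''$, each joined to both $T_2$ and $T_3$. The cycles through $T',T'',T_2$ and through $T',T'',T_3$ are frustrated. Choose the edge between $T_2$ and $T_3$ that makes the cycle through $T',T_2,T_3$ frustrated. The fourth cycle is the symmetric difference of these three, so it is frustrated too. This is an odd $K_4$ minor. ∎

**Proof of Theorem 1(b).** A block that is not almost balanced is 2-connected. Apply Lemma 9, and then Lemma 7 or Lemma 8. ∎

## 6 Example: why cut vertices must be separated

**Proof of Theorem 1(c).** Take a hexagon $C$, and attach a triangle at each of two opposite vertices, using two new vertices for each triangle. Make exactly one edge of each of the three cycles repulsive. The graph has ten vertices. Its blocks are cycles, so they are almost balanced.

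For any $s\in C$, the three interior vertices of $C-s$ include an attachment vertex. The triangle there meets $C$ nowhere else. So the graph is a necklace. By the proof of Lemma 7, every pruned NMRF of
$$f=2\cdot\#\{\text{satisfied hexagon edges}\}+\#\{\text{satisfied triangle edges}\}$$
has an odd hole. ∎

Each block of this model has a perfect pruned NMRF on its own. The proof of the decomposition theorem of Weller and Jebara (2013, Theorem 7) uses the singleton nodes of the shared variable, and their §2.7 cautions that care is needed when these are dropped. Absorption removes exactly those nodes. Separation avoids the difficulty because blocks then meet only through single tie nodes.

## 7 Conclusion

For binary pairwise models with pairwise reparameterizations, almost balanced blocks characterize the reach of the perfect NMRF method, provided cut vertices may be copied. The condition remains necessary without copying, but is then not sufficient. Sufficiency follows from a direct coloring. Necessity follows from the structure forced on a heavy frustrated cycle, together with one fractional point for the odd $K_4$ minor. We leave open the exact class of signed graphs that need no copying.
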